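# On the Curse of Discordant Trees: Identifying Phylogenetic Mixtures through Outcome Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phylogenetic mixture draws each site of an alignment from one of $r$ Markov processes, each on its own tree with $n$ leaves. We ask whether the distribution of a site determines the trees and the processes. Earlier answers cover two or three components in group-based models, trees with a deep common substructure, and random trees. Rhodes and Sullivant (2012) left the case of unrelated trees open. We prove generic identifiability for *arbitrary* binary trees once $n\ge 600+22\log_2 r$, for a class of models that includes Jukes–Cantor, Kimura, GTR and the general Markov model. The logarithmic dependence is optimal. For the general Markov model on $\kappa$ letters, $r\le\kappa^{n-10}/(4n^2)$ suffices, which for fixed $\kappa$ is within a factor $O(n)$ of the limit set by counting parameters. The proof adapts future-dependent value functions and outcome coverage from off-policy evaluation in partially observable environments.

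## 1 Introduction and Related Works

Different parts of a genome can have different histories, because of recombination, gene transfer or incomplete lineage sorting. A *phylogenetic mixture* models this by giving each site a hidden label, which selects a tree and a substitution process. Consistent inference requires *identifiability*: the distribution of the letters at the leaves must determine the components. A single tree is identifiable under mild conditions [Chang, 1996]. Mixtures can fail to be, and a mixture on one topology can even imitate another topology [Matsen and Steel, 2007; Štefankovič and Vigoda, 2007]. The standard goal is therefore *generic* identifiability, which allows a null set of exceptional parameters.

One line of work uses algebraic computations on small trees. It identifies the trees in two-component Jukes–Cantor and Kimura 2-parameter mixtures [Allman et al., 2011], three-component Jukes–Cantor mixtures [Long and Sullivant, 2015], and two-component Cavender–Farris–Neyman and Kimura 3-parameter mixtures [Hollering and Sullivant, 2021].

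A second line allows more components but restricts the trees. Mossel and Roch [2012] treat large random trees. Rhodes and Sullivant [2012] treat the general Markov model when all trees share a deep substructure. A shared vertex splits the leaves into three conditionally independent groups, so Kruskal's theorem applies. Discordant trees have no such vertex, and that paper leaves the following question open: *is a mixture identifiable when its trees have nothing in common?*

We answer it with an idea from off-policy evaluation. A *future-dependent value function* is a function of the observations whose mean, given a latent state, takes a prescribed value [Uehara et al., 2023]. Zhang and Jiang [2024] showed that such functions can stay bounded on exponentially large observation spaces, under a condition they call *outcome coverage*. They weight each observation by what it reveals, invert the resulting confusion matrix, and use $L_1/L_\infty$ Hölder to avoid any dependence on dimension. We apply this recipe to the hidden label of a site. Our contributions are:

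1. We define ***outcome coverage*** for mixtures (Section 3) and prove that it holds generically for any collection of trees with $n\ge 600+22\log_2r$ leaves (Section 4).
2. We show that generic coverage implies ***generic identifiability*** of the trees, weights and component distributions (Section 5). To our knowledge, no earlier result covers four arbitrary trees in any of these models, or two arbitrary trees under GTR or the general Markov model.
3. For the general Markov model we obtain the ***optimal exponential rate*** $r=\kappa^{n-O(\log n)}$ (Section 4.3). The bound of Rhodes and Sullivant is of order $\kappa^{n/4}$ even when all the trees coincide.

## 2 Preliminaries

**Trees and tree tensors.** Trees are unrooted and binary, with leaf set $[n]$. The alphabet is $[\kappa]$, with $\kappa\ge2$. A *clade* is the set of leaves on one side of an edge, and a *cherry* is a clade of size two. Given a $\kappa\times\kappa$ matrix $A_e$ on each edge, the *tree tensor* is
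$$P(\sigma_1,\dots,\sigma_n)=\sum_{\text{internal states}}\ \prod_{e=(a,b)}A_e(\sigma_a,\sigma_b).$$
The leaf distribution of a Markov process has this form. We root the process at an internal vertex and absorb the root distribution into an adjacent internal edge, so that the pendant matrices stay stochastic.

**Flattenings.** For $Y\subseteq[n]$ let $\mathcal X_Y=\mathbb R^{[\kappa]^Y}$, and let $\mathcal X=\mathcal X_{[n]}$. For $x\in\mathcal X$, let $U_Y(x)\subseteq\mathcal X_Y$ be the span of the vectors obtained by fixing the letters outside $Y$. An operator $g$ on $\mathcal X_Y$ acts on $\mathcal X$ as $g\otimes I$. We use three elementary facts:

- $gx=0$ if and only if $g$ vanishes on $U_Y(x)$.
- $U_{Y\cup Y'}(x)\subseteq U_Y(x)\otimes U_{Y'}(x)$ for disjoint $Y,Y'$.
- $\dim U_Y(P)\le\kappa$ if $P$ is a tree tensor and $Y$ is a clade of its tree.

**Substitution models.** A *symmetric point* has a uniform root distribution and transition matrices $\lambda_eI+(1-\lambda_e)\mathbf 1\mathbf 1^\top/\kappa$, with $\lambda_e\in[0,1]$. An edge with $\lambda_e=1$ copies its letter, and an edge with $\lambda_e=0$ draws a fresh one. For a rate matrix $Q$ and a leaf $u$, let $Q_u$ be the operator $a\mapsto aQ$ on $\mathcal X_{\{u\}}$. Then $Q_uP$ is the derivative of $P$ when the pendant edge of $u$ is extended by $e^{tQ}$.

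**Assumption 1 (Regular model).** Each tree $T$ has a connected open parameter set $\Theta_T\subseteq\mathbb R^D$, where $D$ depends only on $n$. The root distribution and transition matrices are real analytic in $\theta\in\Theta_T$. Writing $P_\theta$ for the leaf distribution:

1. The differential of $\theta\mapsto P_\theta$ is injective at some point.
2. The model contains every symmetric point with all $\lambda_e\in(0,1)$.
3. For each $\theta$ there is an irreducible rate matrix $Q$ such that, for every leaf $u$, $Q_uP_\theta$ lies in the image of that differential at $\theta$.

This covers the general Markov model, in which the root distribution and transition matrices are arbitrary with positive entries. It also covers the Cavender–Farris–Neyman, Jukes–Cantor and Kimura models. In these cases item 3 holds with the Jukes–Cantor rate matrix. It covers F81, HKY, TN93 and GTR as well, with $Q$ the component's own normalized rate matrix.

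In each case item 1 follows from single-tree identifiability. Positive invertible transition matrices are determined by the leaf distribution up to relabeling internal states [Chang, 1996], and a smooth map that is finite-to-one on an open set has an injective differential somewhere.

**Mixtures.** Fix trees $T_1,\dots,T_r$, with repetitions allowed. Put $P_i=P_{\theta_i}$ and
$$\Phi(w,\theta)=\sum_{i=1}^r w_iP_i,\qquad w\in(0,\infty)^r,\quad\theta_i\in\Theta_{T_i}.$$

**Definition 1 (Identifiability).** The parameter $(w,\theta)$ is *identifiable* if the following holds. Whenever $\Phi(w,\theta)=\sum_{j=1}^{r'}w'_jP'_j$ for a mixture from the same model on any trees $T'_1,\dots,T'_{r'}$ with $r'\le r$, we have $r'=r$ and, after reordering, $(T'_i,w'_i,P'_i)=(T_i,w_i,P_i)$ for all $i$.

Each $\theta_i$ is then determined to the same extent as for a single tree. The definition is invariant under scaling $w$, so our almost-everywhere statements also hold when the weights sum to one.

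We pass from one parameter to almost all parameters as follows.

**Lemma 1.** *Let $\mathcal W$ be spanned by finitely many vectors whose entries are polynomials in the edge matrices of the $r$ components. Suppose $\dim\mathcal W\ge k$ at one parameter of the model, or at one tuple of symmetric points. Then $\dim\mathcal W\ge k$ for almost every $\theta$.*

See Appendix B for the proof.

## 3 Future-dependent Selectors

Our main result places no condition on the trees.

**Theorem 2.** *Let $T_1,\dots,T_r$ be any binary trees on $[n]$. Almost every $(w,\theta)$ is identifiable in each of the following cases:*

*(a) the model satisfies Assumption 1 and $n\ge600+22\log_2r$;*

*(b) the model is the general Markov model and $r\le\kappa^{n-10}/(4n^2)$.*

Neither the null set nor the logarithmic number of leaves can be removed.

**Example 1.** Suppose two Jukes–Cantor components have the same tree and differ on one edge only. A tree tensor is linear in each edge matrix, so their mixture is a single Jukes–Cantor component. This happens for every $n$.

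**Proposition 3.** *Under Assumption 1, if $r(D+1)>\kappa^n$, then almost no parameter is identifiable.*

See Appendix B. In the general Markov model $D+1=\kappa+(2n-3)\kappa(\kappa-1)$. For fixed $\kappa$, Theorem 2(b) is thus tight up to a factor $O(n)$. For DNA it allows 4 arbitrary trees on 16 leaves and 655 on 20 leaves.

**History–future split.** Let $K$ be a pair of leaves. We call the letters on $K$ the *history* and the remaining letters the *future*. We want functions of the future that isolate one component, whatever the history is, and that still do so when one edge is altered.

Let $\tau_i\subseteq\mathcal X$ be the span of all tree tensors obtained from component $i$ by replacing one edge matrix with an arbitrary matrix. By multilinearity, $\tau_i$ contains $P_i$ and all its first derivatives in $\theta_i$. The *outcome space* of component $i$ is
$$\mathcal U_i^K=\sum_{x\in\tau_i}U_{[n]\setminus K}(x).$$

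**Definition 2 (Selectors and outcome coverage).** Let $h$ be a function of the future. A *selector* for $(i,h)$ is a function $V$ of the future such that
$$\langle y,V\rangle=\mathbb 1\{j=i\}\,\langle y,h\rangle\qquad\text{for all }j\text{ and all }y\in\mathcal U_j^K.$$
The mixture has *outcome coverage* if selectors exist for all $K$, $i$ and $h$. Equivalently, for every $K$, the spaces $\mathcal U_1^K,\dots,\mathcal U_r^K$ are linearly independent.

The space $\mathcal X_K\otimes\mathcal U_i^K$ is the span of the vectors $gx$, with $x\in\tau_i$ and $g$ an operator on $\mathcal X_K$. Coverage therefore lets us treat components separately after any operation on two leaves:
$$y_i\in\mathcal X_K\otimes\mathcal U_i^K\ \text{ and }\ \sum_iy_i=0\quad\Longrightarrow\quad y_1=\dots=y_r=0.\tag{1}$$

Two questions remain.

1. **(Q1)** Why should coverage hold? The linear system is exponentially large, and no factorization of it suits all the trees at once.
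2. **(Q2)** Coverage concerns only the true mixture. How can it exclude a competitor on different trees?

## 4 Existence and Boundedness of Selectors

We begin with **Q1**. We build one *reference point* at which the future almost always reveals the label, construct bounded selectors there, and apply Lemma 1. In Sections 4.1 and 4.2, fix $K$, assume $n\ge600+22\log_2r$, and put $N=n/8+1$. Proofs are in Appendix C.

### 4.1 A Mixture Whose Future Reveals the Label

**Pieces.** Hang $T_i$ from leaf 1. While some other vertex has at least 8 remaining leaves below it, take a lowest such vertex, cut the edge above it, and remove the part below that edge. A removed part has between 8 and 14 leaves, and the final part has between 1 and 8. So at most $n/8$ edges are cut, and $T_i$ falls into $N_i\le N$ connected *pieces*. Here "leaf" always means a leaf of $T_i$.

Let $L_C$ be the set of leaves of a piece $C$. Its *ports* are its vertices incident to a cut edge. For an assignment $s$ to the ports and an assignment $\sigma$ to $L_C$, let $M_C(s,\sigma)$ be the product of the edge weights inside $C$, summed over all assignments to $C$ that agree with $s$ and $\sigma$.

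If $L_C\cap K=\emptyset$, let $\mathcal W_C\subseteq\mathcal X_{L_C}$ be the row space of $M_C$. Otherwise let $\mathcal W_C=\mathcal X_{L_C}$. Define
$$\mathcal B_i=\sum_C\ \mathcal X_{L_C}\otimes\bigotimes_{C'\ne C}\mathcal W_{C'},$$
where $C$ and $C'$ range over the pieces of $T_i$.

**The reference point.** In each piece $C$ that avoids $K$, choose a largest family of vertex-disjoint paths from ports to leaves, and let $c_C\ge1$ be its size. Call the leaves that end these paths *anchors*. Extend the paths to a spanning forest of $C$ with exactly one path in each of its components. Mark every other leaf of $C$ as either a *copy* or a *noise* leaf. The marks will be chosen below.

In the pieces that meet $K$, call every leaf an anchor. There are at most $n/4$ ports, so $T_i$ has at most $n/4+28$ anchors.

Set $\lambda_e=1$ on all forest edges except the pendant edges of noise leaves, and set $\lambda_e=0$ on every other edge. Each copy now equals the anchor in its forest component, and noise leaves are independent and uniform.

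Let $\Pi_C$ be the Markov kernel on $[\kappa]^{L_C}$ that keeps the anchors, overwrites each copy with its anchor, and redraws the noise leaves. In this section, measures are row vectors and kernels act on their right.

**Lemma 4.** *For all edge matrices, $\mathcal X_K\otimes\mathcal U_i^K\subseteq\mathcal B_i$. The dimension of $\mathcal B_i$ attains its maximum at the reference point. There, each $\Pi_C$ is a projection onto $\mathcal W_C$.*

We enlarge the outcome spaces to $\mathcal B_i$ because of the second statement. Independence at a degenerate point would say nothing about nearby points if the spaces lost dimension there.

### 4.2 Bounded Selectors via $L_1/L_\infty$ Hölder

We work at the reference point. Let $\Pi_{i,0}=\bigotimes_C\Pi_C$, and let $\Pi_{i,C}$ be the same product with the factor for $C$ replaced by the identity. Put
$$\Pi_i=\sum_C\Pi_{i,C}-(N_i-1)\,\Pi_{i,0}.$$
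If $x$ lies in the summand of $\mathcal B_i$ indexed by $C$, then $x\Pi_{i,C}=x$, and $x\Pi_{i,C'}=x\Pi_{i,0}$ for $C'\ne C$. Hence
$$x\Pi_i=x\qquad\text{for all }x\in\mathcal B_i.\tag{2}$$

Let $S_j$ be the set of leaf patterns in which every copy of component $j$ equals its anchor, except possibly inside one piece of $T_j$. Every vector in $\mathcal B_j$ is supported on $S_j$. Let $R_i$ be the indicator of the patterns outside $\bigcup_{j\ne i}S_j$, which are those that no other component can explain.

The function $R_ih$ has the right mean on every other component, but it is slightly biased on component $i$. We remove the bias by inverting a confusion operator:
$$V=\operatorname{diag}(R_i)\,\Sigma_i^{-1}h,\qquad\text{where }\ \Sigma_i=I-\Pi_i\operatorname{diag}(1-R_i).\tag{3}$$
This is modeled on the reward-weighted solution of Zhang and Jiang [2024], with $R_i$ in place of the return. Although $\Sigma_i$ has $\kappa^n$ rows, $\Pi_i$ is a short signed sum of stochastic kernels. We can therefore control it in the norm $\|\cdot\|_\infty$, the largest absolute row sum, without paying for the dimension.

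**Lemma 5 (Bounded selectors).** *The marks can be chosen so that $\|I-\Sigma_i\|_\infty\le1/2$ for all $i$. Then, for every function $h$ on $[\kappa]^n$, the function $V$ in Eq. (3) satisfies $\|V\|_\infty\le2\|h\|_\infty$ and*
$$\langle x,V\rangle=\mathbb 1\{j=i\}\,\langle x,h\rangle\qquad\text{for all }j\text{ and all }x\in\mathcal B_j.$$

**Proposition 6.** *In case (a) of Theorem 2, outcome coverage holds for almost every $\theta$.*

### 4.3 A Sharper Count for the General Markov Model

In the general Markov model, each component can be moved by an independent change of basis at every leaf. Averaging over these changes replaces the explicit reference point.

**Proposition 7.** *In case (b) of Theorem 2, outcome coverage holds for almost every $\theta$.*

## 5 From Coverage to Identifiability

We now address **Q2**. Proofs of the three lemmas below are in Appendix D. The first is a smooth form of the classical tangency argument for secant varieties (Appendix A). It says that a competitor must generically share the tangent space of the true mixture.

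**Lemma 8 (Tangency).** *Let $\Phi$ and $\Phi'$ be smooth maps into the same Euclidean space, defined on open subsets of $\mathbb R^d$ and $\mathbb R^{d'}$ with $d'\le d$. Suppose $d\Phi$ is injective almost everywhere. Then for almost every $\omega$, every $\omega'$ with $\Phi'(\omega')=\Phi(\omega)$ satisfies $\operatorname{im}d\Phi'(\omega')=\operatorname{im}d\Phi(\omega)$.*

**Lemma 9 (Nondegeneracy).** *Under Assumption 1, almost every $\theta$ has the following properties.*

- *(G1) For each cherry $\{u,v\}$ of $T_i$, the pendant matrices $A_u,A_v$ of component $i$ are invertible, and $A_u(s,\cdot)\ne A_v(s,\cdot)$ for every $s$.*
- *(G2) If a nonempty proper subset $Y\subset[n]$ is not a clade of $T_i$, then $\dim U_Y(P_i)\ge\kappa^2$.*
- *(G3) For $i\ne i'$ and every pair $K$ of leaves, $\dim\big(U_K(P_i)+U_K(P_{i'})\big)>\kappa$.*

The next lemma picks out $P_i$ within $\tau_i$.

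**Lemma 10 (Rigidity).** *Let $n\ge7$, assume (G1) and (G2), and let $Q$ be any irreducible rate matrix. If $x\in\tau_i$ and $Q_ux\in\tau_i$ for every leaf $u$, then $x$ is a multiple of $P_i$.*

**Proof of Theorem 2.** Both cases force $n\ge7$. By Propositions 6 and 7 and Lemma 9, coverage and (G1)–(G3) hold almost everywhere.

*Step 1: the competitor is tangent.* By analyticity and item 1 of Assumption 1, $\theta_i\mapsto P_i$ has an injective differential almost everywhere. So does $(w_i,\theta_i)\mapsto w_iP_i$, because only $w_i$ changes the total mass. The image of this differential lies in $\tau_i$, and the spaces $\tau_i$ are independent by Eq. (1). Hence $d\Phi$ is injective almost everywhere, with image in $\bigoplus_i\tau_i$.

Apply Lemma 8 to each of the finitely many tuples of at most $r$ competing trees. For almost every $(w,\theta)$, each component $P'$ of each competing mixture then satisfies
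$$P'\in\bigoplus_i\tau_i\qquad\text{and}\qquad Q_uP'\in\bigoplus_i\tau_i\ \text{ for all leaves }u.$$
The first inclusion comes from differentiating in the weight of $P'$. In the second, $Q$ is the rate matrix that item 3 of Assumption 1 provides for $P'$.

*Step 2: the competitor lies in the span of the true components.* Write $P'=\sum_ix_i$ with $x_i\in\tau_i$. For a leaf $u$, write $Q_uP'=\sum_iz_i$ with $z_i\in\tau_i$. Then $\sum_i(Q_ux_i-z_i)=0$. Eq. (1), applied with any $K\ni u$, gives $Q_ux_i=z_i\in\tau_i$. By Lemma 10, $P'=\sum_ic_iP_i$ for some scalars $c_i$.

*Step 3: only one coefficient is nonzero.* Let $K$ be a cherry of the tree of $P'$, so that $\dim U_K(P')\le\kappa$. Let $g$ be an operator on $\mathcal X_K$ with kernel $U_K(P')$. Then $\sum_ic_i\,gP_i=gP'=0$, and Eq. (1) gives $c_i\,gP_i=0$ for each $i$. Thus $U_K(P_i)\subseteq U_K(P')$ whenever $c_i\ne0$. By (G3), this happens for at most one $i$. Since $P'$ and $P_i$ both have mass one, $P'=P_i$ for that $i$.

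*Step 4: weights and trees.* The $P_i$ are linearly independent and all $w_i$ are positive, so every $P_i$ occurs in the competing mixture. Since $r'\le r$, each occurs exactly once, with weight $w_i$. After reordering, every clade $Y$ of $T'_i$ has $\dim U_Y(P_i)\le\kappa$, so by (G2) it is a clade of $T_i$. Both trees are binary, hence $T'_i=T_i$. ∎

## 6 Conclusion and Future Work

Generic phylogenetic mixtures are identifiable with exponentially many components, however much their trees disagree. Two limitations remain. First, our bounds do not cover small trees, and the constant 600 is unlikely to be close to the truth. Second, the theorem concerns exact distributions. We bound the selectors only at the reference point, and we give neither an efficient estimator nor a bound on the number of sites. A quantitative form of outcome coverage at typical parameters would be a first step toward both.

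## A Related Literature

**Phylogenetic mixtures.** Allman and Rhodes [2006] proved generic identifiability of the tree in same-tree mixtures with fewer than $\kappa$ classes. Matsen et al. [2008] studied the geometry of mixtures and the combinatorics of disentangling trees. Dimension counts like Proposition 3 appear in Casanellas et al. [2012]. The use of flattening ranks to recognize clades, as in (G2), is standard [Eriksson, 2005]. Mossel and Roch [2012] also give an efficient algorithm in their random-tree setting, which our result does not provide.

**Secant varieties.** The principle that a second decomposition forces a common tangent space goes back to Terracini's lemma. It was developed by Chiantini and Ciliberto [2002] and Chiantini and Ottaviani [2012]. For secants of a single variety, Massarenti and Mella [2024] derive identifiability from independence of tangent spaces under additional hypotheses. Blomenhofer and Casarotti [2023] obtain such independence from an irreducible group action, and Proposition 7 is in that spirit. Here the components lie on different varieties, and a competitor may use yet others. Models such as Jukes–Cantor and GTR also lack the group action used in Proposition 7, which is why we need the selectors.

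**Future-dependent functions.** The framework is due to Uehara et al. [2023]. Outcome coverage, the reward-weighted solution and the $L_1/L_\infty$ analysis are due to Zhang and Jiang [2024], who credit a related weighting to Mahajan et al. [2023]. Their solution inverts a weighted Gram matrix of independent outcome distributions. Our one-edge perturbations are linearly dependent, so Eq. (3) uses the projection $\Pi_i$ instead.

## B Proofs for Sections 2 and 3

**Proof of Lemma 1.** Some $k\times k$ minor of the spanning vectors is nonzero at the given point. If that point is symmetric, continuity lets us move all $\lambda_e$ into $(0,1)$, and hence into the model, while keeping the minor nonzero. The minor is then a nonzero analytic function on the connected open set $\prod_i\Theta_{T_i}$, so its zero set is null. ∎

**Proof of Proposition 3.** Consider the set where $d\Phi$ has maximal rank and every map $\theta_i\mapsto P_i$ has an injective differential. It is open, and it has full measure by analyticity. The rank of $d\Phi$ is at most $\kappa^n<r(D+1)$. By the constant rank theorem, each point of this set lies on a nonconstant curve along which $\Phi$ is constant. The map $(w,\theta)\mapsto(w_i,P_i)_i$ is locally injective there, so the curve gives infinitely many decompositions. At most $r!$ of them are reorderings of the original. ∎

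## C Proofs for Section 4

### C.1 Proof of Lemma 4

*Containment.* Sum over the states of the ports last. This writes a tree tensor as a linear combination of products of rows of the matrices $M_C$, with coefficients that depend only on the cut edges. Altering a cut edge therefore keeps the tensor in $\bigotimes_C\mathcal W_C$. Altering an edge inside $C$ changes only the factor for $C$. Hence $\tau_i\subseteq\mathcal B_i$.

The pieces that meet $K$ have $\mathcal W_C=\mathcal X_{L_C}$, so $\mathcal B_i$ is invariant under every operator on $\mathcal X_K$. This gives $\mathcal X_K\otimes\mathcal U_i^K\subseteq\mathcal B_i$.

*The spaces $\mathcal W_C$.* If $C$ meets $K$, then $\mathcal W_C$ is the whole space and $\Pi_C=I$. Suppose instead that $C$ avoids $K$. By Menger's theorem, some $c_C$ vertices meet every path in $C$ from a port to a leaf. Once their states are fixed, the sum defining $M_C(s,\sigma)$ factors into a function of $s$ times a function of $\sigma$. So $\dim\mathcal W_C\le\kappa^{c_C}$ for all edge matrices.

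At the reference point, a row of $M_C$ vanishes if two ports in the same forest component disagree. Otherwise it is a positive multiple of the following distribution: the anchor and copies of each forest component carry the letter of its ports, and the noise leaves are independent and uniform. All $\kappa^{c_C}$ anchor patterns occur, and their distributions have disjoint supports. Thus $\dim\mathcal W_C=\kappa^{c_C}$. These distributions are exactly the rows of $\Pi_C$, and $\Pi_C$ fixes each of them. So $\Pi_C$ is a projection onto $\mathcal W_C$.

*The dimension of $\mathcal B_i$.* A change of basis in each $\mathcal X_{L_C}$ shows that $\dim\mathcal B_i$ depends only on the numbers $\dim\mathcal W_C$. By inclusion, it is nondecreasing in each of them. All of these numbers are maximal at the reference point. ∎

### C.2 Proof of Lemma 5

For $i\ne j$, let $m_{ij}$ be the number of leaves that are noise for component $i$ and copies for component $j$.

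*Confusion probabilities.* We claim that every row of $\Pi_{i,C}$, and every row of $\Pi_{i,0}$, gives $S_j$ probability at most
$$N\,2^{28-m_{ij}}.\tag{4}$$
We may assume $m_{ij}\ge28$. Fix the piece $C'$ of $T_j$ in which violations are allowed. At least $m_{ij}-28$ of the counted leaves lie outside $L_C\cup L_{C'}$, where we take $L_C=\emptyset$ for $\Pi_{i,0}$.

Under the given row, these leaves are uniform, independent of one another, and independent of all other leaves. Each must equal its anchor in component $j$. None of those anchors is among them, because they are all copies for $j$. Conditionally on all other leaves, they therefore all match with probability at most $\kappa^{28-m_{ij}}\le2^{28-m_{ij}}$. A union bound over $C'$ gives Eq. (4).

*Choice of marks.* Mark the non-anchor leaves of all components by independent fair coins. For $i\ne j$, at least $n-2(n/4+28)=n/2-56$ leaves are anchors in neither component. Each of them contributes to $m_{ij}$ independently with probability $1/4$. Hence $\mathbb E\,2^{-m_{ij}}\le(7/8)^{n/2-56}$, and some choice of marks satisfies
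$$\sum_{(i,j):\,i\ne j}2^{-m_{ij}}\le r^2(7/8)^{n/2-56}.$$

*The norm bound.* The coefficients in $\Pi_i$ have total absolute value $2N_i-1\le2N$. By Eq. (4),
$$\|I-\Sigma_i\|_\infty\le2N\sum_{j\ne i}N\,2^{28-m_{ij}}\le2^{29}N^2r^2(7/8)^{n/2-56}.$$
This is at most $1/2$ provided that $F(n)\ge2\log_2r$, where
$$F(n)=(n/2-56)\log_2(8/7)-30-2\log_2(n/8+1).$$
We have $\log_2(8/7)>0.1926$, so $F(600)>46.9-30-12.5>0$. For $n\ge600$,
$$F'(n)>0.0963-\frac{2}{608\ln2}>\frac1{11}.$$
Therefore $F(n)\ge(n-600)/11\ge2\log_2r$.

*The selector.* The Neumann series gives $\|\Sigma_i^{-1}\|_\infty\le2$, so $\|V\|_\infty\le2\|h\|_\infty$. If $x\in\mathcal B_j$ with $j\ne i$, then $x\operatorname{diag}(R_i)=0$, so $\langle x,V\rangle=0$. If $x\in\mathcal B_i$, then Eq. (2) gives
$$x\Sigma_i=x-x\operatorname{diag}(1-R_i)=x\operatorname{diag}(R_i).$$
Hence $\langle x,V\rangle=x\Sigma_i\Sigma_i^{-1}h=\langle x,h\rangle$. ∎

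### C.3 Proof of Proposition 6

Fix $K$. Suppose that $\sum_jx_j=0$ with $x_j\in\mathcal B_j$ at the reference point. Pairing with the functions from Lemma 5 gives $\langle x_i,h\rangle=0$ for all $i$ and $h$. So the spaces $\mathcal B_i$ are independent there.

Let $d_i$ be the dimension of $\mathcal B_i$ at the reference point. These spaces are spanned by vectors that are polynomial in the edge matrices. By Lemma 1, $\dim\sum_i\mathcal B_i\ge\sum_id_i$ almost everywhere. By Lemma 4, $\dim\mathcal B_i\le d_i$ everywhere. Thus the $\mathcal B_i$ are independent almost everywhere, and so are their subspaces $\mathcal X_K\otimes\mathcal U_i^K$. There are finitely many choices of $K$, which completes the proof. ∎

### C.4 Proof of Proposition 7

Fix $K$, and temporarily allow arbitrary complex edge matrices. Let $d_i$ be the largest possible dimension of $\mathcal U_i^K$. Counting edges, matrix entries and histories gives
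$$d_i\le(2n-3)\cdot\kappa^2\cdot\kappa^2\le2n\kappa^4.$$
Choose edge matrices that attain each $d_i$.

Multiply the pendant matrices of component $i$ outside $K$ by independent Haar unitary matrices. This replaces $\mathcal U_i^K$ by $g\,\mathcal U_i^K$, where $g$ is a tensor product of $n-2$ independent Haar unitaries. If $E$ is the orthogonal projection onto $\mathcal U_i^K$, then $\mathbb E[gEg^*]=d_i\kappa^{2-n}I$.

Let $E'$ be the orthogonal projection onto the sum of the spaces already chosen for components $1,\dots,i-1$. Then
$$\mathbb E\operatorname{tr}(gEg^*E')\le\frac{(r-1)(2n\kappa^4)^2}{\kappa^{n-2}}<1.$$
The trace is at least one whenever the two subspaces share a nonzero vector. So some $g$ makes their intersection trivial. By induction on $i$, there are complex edge matrices for which $\dim\sum_i\mathcal U_i^K=\sum_id_i$.

A minor of order $\sum_id_i$ is therefore a nonzero polynomial, so it is also nonzero at some edge matrices with positive real entries. Positive edge weights on a tree can be normalized into a Markov process. The normalization rescales the edge matrices by positive diagonal factors that cancel at each internal vertex, apart from one overall scalar. It leaves $\tau_i$ and $\mathcal U_i^K$ unchanged.

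Hence $\dim\sum_i\mathcal U_i^K=\sum_id_i$ at some parameter of the model. By Lemma 1 this holds almost everywhere, and independence follows because $\dim\mathcal U_i^K\le d_i$. Again there are finitely many choices of $K$. ∎

## D Proofs for Section 5

### D.1 Proof of Lemma 8

Cover the open set where $d\Phi$ is injective by countably many open sets $B$ on which $\Phi$ can be flattened. That is, there is a coordinate chart $\psi$ on a neighborhood $O$ of $\Phi(B)$ with $\psi(\Phi(\omega))=(\omega,0)$ for $\omega\in B$.

On $\Phi'^{-1}(O)$, write $\psi\circ\Phi'=(a,b)$, where $a$ takes values in $\mathbb R^d$. For $\omega\in B$, the equation $\Phi'(\omega')=\Phi(\omega)$ says that $a(\omega')=\omega$ and $b(\omega')=0$.

If $d'<d$, the image of $a$ is null, so for almost every $\omega$ there is no such $\omega'$. Now let $d'=d$. By Sard's theorem, the critical values of $a$ form a null set. The set $\{b=0,\ db\ne0\}$ lies in the union of the hypersurfaces $\{b_k=0,\ db_k\ne0\}$. It is therefore null, and so is its image under $a$.

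For $\omega$ outside these two null sets of values, every solution $\omega'$ has $da$ invertible and $db=0$. In the chart, both differentials then have image $\mathbb R^d\times\{0\}$. ∎

### D.2 Proof of Lemma 9

There are finitely many conditions, and each is a lower bound on a dimension. By Lemma 1, it suffices to check each one at some tuple of symmetric points.

For (G1), take distinct $\lambda_u,\lambda_v\in(0,1)$ on the two pendant edges.

For (G2), no single edge separates $Y$ from its complement. Menger's theorem gives two edge-disjoint paths from $Y$ to $[n]\setminus Y$. They are vertex-disjoint, because leaves have degree one and internal vertices have degree three. Put $\lambda_e=1$ on these paths and $\lambda_e=0$ elsewhere. The two sides then share two independent uniform letters, and all other leaves are independent. So $\dim U_Y(P_i)=\kappa^2$.

For (G3), let $K=\{u,v\}$. In component $i$, put $\lambda_e=1$ on a path from $u$ to a leaf outside $K$, and $\lambda_e=0$ elsewhere. Then $U_K(P_i)=\mathbb R^\kappa\otimes\mathbf 1$. Doing the same with $v$ in component $i'$ gives $U_K(P_{i'})=\mathbf 1\otimes\mathbb R^\kappa$. The sum has dimension $2\kappa-1>\kappa$. ∎

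### D.3 Proof of Lemma 10

Write $P=P_i$ and $\tau=\tau_i$.

*One cherry.* Let $K=\{u,v\}$ be a cherry of $T_i$, and let $a_s,b_s$ be the rows of its two pendant matrices. Then
$$P=\sum_sa_s\otimes b_s\otimes p_s\qquad\text{for some }p_s\in\mathcal X_{[n]\setminus K}.$$
Let $\mathcal S=\operatorname{span}\{p_s\}$, and use a bar for the quotient by $\mathcal S$.

Altering one of the two pendant edges gives a tensor in $\mathcal X_K\otimes\mathcal S$. Altering any other edge changes only the vectors $p_s$. So, modulo $\mathcal X_K\otimes\mathcal S$, every element of $\tau$ has the form $\sum_sa_s\otimes b_s\otimes\bar y_s$.

Write $x$ in this form. Since $Q_u$ preserves $\mathcal X_K\otimes\mathcal S$ and $Q_ux\in\tau$, there are $\bar z_s$ with
$$\sum_s(a_sQ)\otimes b_s\otimes\bar y_s=\sum_sa_s\otimes b_s\otimes\bar z_s.$$
The $b_s$ are linearly independent, so $(a_sQ)\otimes\bar y_s=a_s\otimes\bar z_s$ for each $s$.

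Suppose that $\bar y_s\ne0$. Then $a_sQ=ca_s$ for some scalar $c$, and summing coordinates gives $c=0$. Thus $a_s$ is the unique stationary distribution of $Q$. The same argument with $Q_v$ shows that $b_s$ is that distribution too, which contradicts (G1).

Hence $x\in\mathcal X_K\otimes\mathcal S$, say $x=\sum_s\xi_s\otimes p_s$. The vectors $a_s\otimes b_s$ are linearly independent, so some operator $g$ on $\mathcal X_K$ sends them to the $\xi_s$. This gives $x=gP$.

*Two cherries.* Let $K$ and $K'$ be the cherries at the two ends of a longest path in $T_i$. Their union is not a clade. Otherwise that path would have four edges, and a binary tree of diameter four has at most six leaves.

By (G2), $\dim U_{K\cup K'}(P)\ge\kappa^2$. This space lies in $U_K(P)\otimes U_{K'}(P)$, which has dimension at most $\kappa^2$, so the two spaces are equal.

By the first part, $x=gP=g'P$ for operators $g$ on $\mathcal X_K$ and $g'$ on $\mathcal X_{K'}$. So $g\otimes I-I\otimes g'$ vanishes on $U_{K\cup K'}(P)$. In other words,
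$$g\alpha\otimes\beta=\alpha\otimes g'\beta\qquad\text{for all }\alpha\in U_K(P),\ \beta\in U_{K'}(P).$$
Fix $\beta\ne0$ and a linear functional $\ell$ with $\ell(\beta)=1$. Then $g\alpha=\ell(g'\beta)\,\alpha$ for every $\alpha\in U_K(P)$. Therefore $x=\ell(g'\beta)\,P$. ∎
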